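# Generalization in Kernel Regression Without Assumptions on the Eigenfunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

General risk bounds that cover both regularized and interpolating kernel regression rely on conditions on the eigenfunctions of the kernel. These conditions are hard to verify, and they fail for some simple input distributions. We show that they are needed only to control a small set of test points. For every Mercer kernel, input distribution, sample size and amount of regularization, we prove a strengthened form of the bias and variance bounds of Barzilai and Shamir (2024) outside an exceptional set. Apart from the points at which the tail features have large norm, this set has measure $O((k+\log(1/\delta))/n)$, where $k$ is the index at which the spectrum is split. This order is optimal. We also reduce the dependence on their concentration coefficient from quadratic to linear in the leading variance term, and from cubic to linear in the approximation term. Both exponents are optimal. Under their hypothesis no exceptional set is needed, so their theorem follows. The main tool is a lower bound on empirical covariance operators that holds for every distribution and has no logarithmic factor. We apply it to benign overfitting for high-dimensional inputs with dependent coordinates, and to noiseless interpolation in fixed dimension.

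## 1 Introduction

Models with more parameters than samples can fit noisy labels exactly and still predict well. For linear and kernel regression, the standard explanation splits the spectrum at an index $k$. The first $k$ features learn the signal, and the remaining ones act as an additional ridge penalty (Bartlett et al., 2020; Tsigler and Bartlett, 2023).

Barzilai and Shamir (2024, Theorem 2) made this explanation rigorous for kernels whose features are neither independent nor sub-Gaussian. Their theorem has two costs. It requires a uniform bound on the eigenfunctions, and it loses two or three powers of a condition number that can grow polynomially with $n$. As we discuss in Sec. 2, later general bounds also rely on conditions on the eigenfunctions.

In this paper we determine what remains true when all such conditions are dropped. The full risk can then be arbitrarily large, but the failure is confined to a small set of test points. Our results are the following.

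1. **A distribution-free lower bound for the empirical covariance (Thm. 1).** Up to a ridge term and an absolute constant, the empirical covariance dominates the population covariance restricted to a large set. The discarded measure is governed by $k/n$, even when the effective dimension is of order $n$.

2. **A general risk bound with no assumption on the eigenfunctions (Thm. 2).** On that set, we bound the bias and variance for any regularization, including none. The kernel and the target may be unbounded. The conditioning of the kernel matrix enters only through its smallest eigenvalue.

3. **Improved bounds for the full risk (Thm. 3).** Under the hypothesis of Barzilai and Shamir, the bounds hold on the whole input space. This gives their theorem with smaller powers of their coefficient. A small-ball condition on the first $k$ eigenfunctions also suffices, with no condition on the others.

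4. **Matching lower bounds (Thm. 4).** Neither the order $(k+\log(1/\delta))/n$ nor the linear dependence on the conditioning can be improved.

5. **Applications to interpolation (Thms. 5 and 6).** We extend the high-dimensional benign overfitting rates from the uniform distribution to all centered distributions on the sphere that satisfy a Poincaré inequality. We also bound the error of noiseless interpolation for every kernel and distribution.

Sec. 2 gives the setting and reviews past works. Sec. 3 presents the covariance bound, Sec. 4 the risk bounds, and Sec. 5 the applications. Sec. 6 treats gradient flow. The proofs for Secs. 3, 4 and 5 are in Appendices B, C and D.

## 2 Preliminaries and Discussion of Past Works

### 2.1 Problem Set-Up

Let $\mu$ be a probability measure on $\mathcal X$, and let
$$K(x,x')=\sum_i\lambda_i\psi_i(x)\psi_i(x'),\qquad \lambda_i>0,\qquad \sum_i\lambda_i<\infty,$$
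where the $\psi_i$ are orthonormal in $L^2_\mu$. The sum may be finite, and the $\lambda_i$ need not be ordered. This is our only standing assumption.

Put $\phi(x)=(\sqrt{\lambda_i}\psi_i(x))_i\in\ell^2$, padded with zeros if necessary. Let $\Sigma=\int\phi\phi^\top d\mu=\operatorname{diag}(\lambda_i)$ and $f_\theta=\langle\theta,\phi\rangle$. The RKHS is $\mathcal H=\{f_\theta:\theta\in\ell^2\}$.

The inputs $x_1,\dots,x_n$ are i.i.d. from $\mu$. The labels are $y_j=f^*(x_j)+\epsilon_j$ with $f^*\in L^2_\mu$. The noise is i.i.d., independent of the inputs, centered, and has variance $\sigma^2$.

Let $\Phi:\ell^2\to\mathbb R^n$ have rows $\phi(x_j)^\top$, and put $\mathbf K=\Phi\Phi^\top$ and $\hat\Sigma=\Phi^\top\Phi/n$. Kernel ridge regression with parameter $\gamma\ge0$ returns
$$\hat\theta(y)=\Phi^\top(\mathbf K+n\gamma I)^{-1}y .$$
For $\gamma=0$ this is the min-norm interpolator.

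For a measurable $\mathcal G\subseteq\mathcal X$, the bias and variance on $\mathcal G$ are
$$B_{\mathcal G}=\int_{\mathcal G}\big(f_{\hat\theta(f^*(X))}-f^*\big)^2d\mu,\qquad V_{\mathcal G}=\mathbb E_\epsilon\int_{\mathcal G}f_{\hat\theta(\epsilon)}^2\,d\mu ,$$
where $f^*(X)=(f^*(x_j))_{j\le n}$. The excess risk is $B+V$, with $B=B_{\mathcal X}$ and $V=V_{\mathcal X}$. The set $\mathcal G$ restricts only the test point. The estimator is unmodified and uses the whole sample.

### 2.2 Issues With Past Works

The subscripts $\le k$ and $>k$ select coordinates, and $\mathbf K_{>k}=\Phi_{>k}\Phi_{>k}^\top$. Barzilai and Shamir use the quantities
$$\alpha_k=\operatorname*{ess\,inf}_x\frac{\|\phi_{>k}(x)\|^2}{\operatorname{tr}\Sigma_{>k}},\qquad \beta_k=\operatorname*{ess\,sup}_x\max\left\{\frac{\|\psi_{\le k}(x)\|^2}{k},\frac{\|\phi_{>k}(x)\|^2}{\operatorname{tr}\Sigma_{>k}},\frac{\|\Sigma_{>k}^{1/2}\phi_{>k}(x)\|^2}{\operatorname{tr}\Sigma_{>k}^2}\right\}$$
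and the concentration coefficient
$$\rho_{k,n}=\frac{\|\Sigma_{>k}\|+\|\mathbf K_{>k}/n\|+\gamma}{\lambda_{\min}(\mathbf K_{>k}/n)+\gamma}.$$
Abbreviate
$$\bar\gamma=\gamma+\frac{\beta_k\operatorname{tr}\Sigma_{>k}}n,\qquad \omega_k=\min\left\{\frac{\operatorname{tr}\Sigma_{>k}^2}{n\|\Sigma_{>k}\|^2},\ \frac{n\operatorname{tr}\Sigma_{>k}^2}{\alpha_k^2(\operatorname{tr}\Sigma_{>k})^2}\right\}.$$
Their main theorem assumes $c\beta_kk\log k\le n$. For $f^*=\sum_i\theta_i^*\phi_i$, it states that with probability at least $1-\delta-16e^{-c'n/(\beta_k^2k)}$,
$$V\le C\sigma^2\rho_{k,n}^2\Big(\frac kn+\omega_k\Big),\qquad B\le C\rho_{k,n}^3\Big(\frac1\delta\|\theta^*_{>k}\|^2_{\Sigma_{>k}}+\bar\gamma^2\|\theta^*_{\le k}\|^2_{\Sigma_{\le k}^{-1}}\Big).\tag{1}$$
This result and later ones leave three gaps.

- **Conditions on the eigenfunctions.** For the linear kernel with Gaussian inputs, $\beta_k=\infty$. For a Gaussian kernel with Gaussian inputs, Barzilai and Shamir show that $\mathbb E|\psi_i|^3$ grows exponentially. Since $\|\psi_i\|_\infty\ge\mathbb E|\psi_i|^3$, their hypothesis then forces $k=O(\log n)$.

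  Cheng et al. (2024) work under closely related conditions. Gavrilopoulos et al. (2024) allow every ridge, using moment and embedding conditions. Misiakiewicz and Saeed (2024) obtain precise formulas under concentration assumptions on the features. Recent high-dimensional analyses (Lu et al., 2026; Zhou et al., 2026) treat structured families of kernels and distributions.

- **Dependence on the condition number.** Cheng et al. (2024) state a refinement of (1) in which $\rho_{k,n}^2$ still multiplies both $k/n$ and the approximation error. Under their feature assumptions and polynomial eigenvalue decay, they remove the coefficient from the bias of targets in $\mathcal H$. We obtain the first power in the former two terms and no factor for targets in $\mathcal H$, for every spectrum.

- **Distribution-free tools count too many dimensions.** Leave-one-out leverage scores give distribution-free bounds for modified least squares estimators in finite dimension (Forster and Warmuth, 2002; Mourtada et al., 2021). With a ridge $\kappa$, such arguments replace the dimension by $\operatorname{tr}\Sigma(\Sigma+\kappa I)^{-1}$. In the benign overfitting regime $n\kappa\approx\operatorname{tr}\Sigma_{>k}$, so this quantity is of order $n$ even when $k\ll n$. The resulting bounds do not tend to zero.

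### 2.3 Additional Notations and Definitions

For functions, $\|f\|$ is the $L^2_\mu$ norm and $\|f\|_n^2=\frac1n\sum_jf(x_j)^2$. For vectors, $\|\theta\|_M^2=\theta^\top M\theta$. The letters $c,C$ denote positive absolute constants unless stated otherwise. We define
$$\Sigma_{\mathcal G}=\int_{\mathcal G}\phi\phi^\top d\mu,\qquad \pi_k(u)=\mu\{x:\|\phi_{>k}(x)\|^2>u\},\qquad \hat T_k=\frac1n\sum_{j=1}^n\|\Sigma_{>k}^{1/2}\phi_{>k}(x_j)\|^2 .$$
For every kernel, $\pi_k(u)\le\operatorname{tr}\Sigma_{>k}/u$ and $\mathbb E\hat T_k=\operatorname{tr}\Sigma_{>k}^2$. Given a level $\kappa>0$, we replace $\rho_{k,n}$ by
$$\rho=1+\frac\kappa t,\qquad\text{where }t=\lambda_{\min}(\mathbf K/n)+\gamma .$$

## 3 Lower Bounds for Empirical Covariance Operators

To pass from the training set to the test distribution, one would like an inequality $\Sigma\preceq C(\hat\Sigma+\kappa I)$. This fails whenever some function has most of its norm in a region that the sample missed. The next theorem shows that removing one small set repairs the inequality for all functions at once.

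**Theorem 1.** *Let $n,k\ge1$ and $\kappa>0$ with $\kappa\ge\|\Sigma_{>k}\|$. There is a set $\mathcal G\subseteq\mathcal X$, determined by $K,\mu,k,\kappa$ and the inputs, such that for every sample*
$$\Sigma_{\mathcal G}\preceq120\,(\hat\Sigma+\kappa I).\tag{2}$$
*For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mu(\mathcal G^c)\le\pi_k(n\kappa)+2040\,\frac{k+\log(4/\delta)}n .\tag{3}$$
*In particular, $\mathbb E\,\mu(\mathcal G^c)\le\pi_k(n\kappa)+Ck/n$.*

The first term in (3) vanishes if $n\kappa\ge\beta_k\operatorname{tr}\Sigma_{>k}$. With no assumption at all, it is at most $\eta$ if $n\kappa\ge\operatorname{tr}\Sigma_{>k}/\eta$. For a distribution on $\mathbb R^k$ it is absent, and $\kappa$ may be arbitrarily small.

The closest result we know is the leverage-reducing reweighting of Cohen et al. (2015). Combined with the matrix Chernoff inequality, it yields an exceptional set of measure $O(k\log(k/\delta)/n)$ for finitely supported distributions on $\mathbb R^k$. Thm. 1 removes the factor $\log k$ and makes the confidence term additive. It also admits an infinite-dimensional tail without paying for its effective dimension, which is what makes it useful for interpolation.

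The proof maintains a positive definite operator. Each step adds one sample and subtracts a weighted copy of the population covariance. The weights are chosen to preserve positivity, which gives (2) on the set where they are usually large. To show that this set has large measure, we track the log-determinant of a $k\times k$ Schur complement, so that only $k$ directions are counted.

Several ingredients have precedents. Keeping an operator positive while adding rank-one terms is the barrier method of Batson et al. (2012), randomized by Srivastava and Vershynin (2013) and Cohen et al. (2016). Log-determinant potentials are standard in online regression (Azoury and Warmuth, 2001). We initialize the process with the forward and reverse martingale argument of Aden-Ali et al. (2023).

## 4 Excess Risk of Kernel Regression

We can now state the main result.

**Theorem 2.** *Let $n,k\ge1$ and $\kappa>0$ with $\kappa\ge\|\Sigma_{>k}\|$. Let $\mathcal G$ be the set from Thm. 1, whose complement satisfies (3). Then for every sample, every $\gamma\in[0,\kappa]$ with $t>0$, every $f^*\in L^2_\mu$ and every $\theta\in\ell^2$,*
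$$V_{\mathcal G}\le C\sigma^2\left(\rho\,\frac kn+\frac{\hat T_k}{nt^2}\right),\tag{4}$$
$$B_{\mathcal G}\le C\left(\|f^*-f_\theta\|^2+\rho\,\|f^*-f_\theta\|_n^2+\kappa^2\|\theta\|^2_{(\Sigma_{\mathcal G}+\kappa I)^{-1}}\right).\tag{5}$$

For fixed $f^*$ and $\theta$, Markov's inequality gives, with probability at least $1-2\delta$,
$$V_{\mathcal G}\le C\sigma^2\left(\rho\frac kn+\frac{\operatorname{tr}\Sigma_{>k}^2}{\delta nt^2}\right),\qquad B_{\mathcal G}\le C\left(\frac\rho\delta\|f^*-f_\theta\|^2+\kappa^2\|\theta\|^2_{(\Sigma_{\mathcal G}+\kappa I)^{-1}}\right).\tag{6}$$
With $\theta=\theta^*_{\le k}$, these four terms correspond to the four terms of (1). The level $\kappa$ is deterministic, and no upper bound on $\|\mathbf K_{>k}\|$ is needed. The eigenvalue $t$ belongs to the full kernel matrix, so it is at least the denominator of $\rho_{k,n}$.

The last term of (5) contains no $\rho$ and is at most $\kappa\|\theta\|^2$. The same set $\mathcal G$ serves every target and every ridge up to $\kappa$. It depends on $\mu$, so in general it cannot be computed from the data.

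Conditions on the eigenfunctions serve to remove the exceptional set.

**Theorem 3.** *Suppose that $\Sigma_{>k}\ne0$, and let $\gamma\ge0$ and $\delta\in(0,1)$.*

*(i) Assume $16\beta_kk\log k\le n$. With probability at least $1-\delta-2e^{-n/(16\beta_kk)}$, the bounds (4) and (5) hold with $\mathcal G=\mathcal X$ and $\kappa=\gamma+\|\Sigma_{>k}\|+\|\mathbf K_{>k}/n\|$. On the same event, for a given $f^*=\sum_i\theta_i^*\phi_i\in L^2_\mu$,*
$$V\le C\sigma^2\Big(\rho_{k,n}\frac kn+\rho_{k,n}^2\omega_k\Big),\qquad B\le C\Big(\frac{\rho_{k,n}}\delta\|\theta^*_{>k}\|^2_{\Sigma_{>k}}+\kappa^2\|\theta^*_{\le k}\|^2_{\Sigma_{\le k}^{-1}}\Big),\tag{7}$$
*and $\kappa\le\rho_{k,n}\bar\gamma$.*

*(ii) Assume instead that for some $q\in(0,1]$, every $h\in\operatorname{span}(\psi_1,\dots,\psi_k)$ satisfies $\mu(|h|\ge q\|h\|)\ge q$. If $n\ge Ck/q$, then with probability at least $1-4e^{-cqn}$ the bounds (4) and (5) hold with $\mathcal G=\mathcal X$ and*
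$$\kappa=\gamma+\|\Sigma_{>k}\|+\frac{4\operatorname{tr}\Sigma_{>k}}{qn}.$$
*Their constants then depend only on $q$.*

Since $\rho_{k,n}\ge1$, part (i) implies (1) and improves three of its four terms. Part (i) is elementary and does not use Thm. 1. Part (ii) uses the small-ball condition of Koltchinskii and Mendelson (2015), but only on the first $k$ eigenfunctions. It needs no moment of the features beyond the second.

We next show that the exceptional set and the remaining factors of $\rho$ are necessary.

**Theorem 4.**

*(i) Let $1\le k\le n/4$ and $H>0$. There are a distribution and a kernel of rank $k$ with the following property for $\gamma=\kappa=1$, in which case $\rho\le2$ and $\pi_k=\hat T_k=0$. With probability at least $1/2$, every set with $\mu(\mathcal G^c)<k/(16n)$ has $V_{\mathcal G}\ge H\sigma^2$.*

*For $k=1$ and $\delta\in[e^{-n},1)$, there is also an example in which, with probability at least $\delta$, the same conclusion holds for every set with $\mu(\mathcal G^c)<\log(1/\delta)/(2n)$.*

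*(ii) Let $R\ge2$ be an integer and $n\ge40kR$. There are a distribution, a kernel with $\beta_k\le2$ and a target $f^*\neq0$ with the following property for $\gamma=0$ and $\kappa=1/n\ge\|\Sigma_{>k}\|$. We have $\pi_k(n\kappa)=0$. With probability at least $1/2$, both $\rho\le1+R$ and $\operatorname{tr}\Sigma_{>k}^2/(nt^2)\le1/n$ hold, and every set with $\mu(\mathcal G^c)\le1/10$ satisfies*
$$V_{\mathcal G}\ge\frac{\sigma^2Rk}{500n},\qquad B_{\mathcal G}\ge\frac{R\|f^*\|^2}{1000}.$$

Taking $\theta=0$ in (6), part (ii) shows that neither occurrence of $\rho$ can be replaced by $o(\rho)$. The example in part (i) also shows that $\Sigma_{\mathcal G}$ cannot be replaced by $\Sigma$ in (5); see Appendix C.3.

## 5 Applications

In this section the eigenvalues are in non-increasing order and $\gamma=0$.

### 5.1 Benign Overfitting in High Dimensions

Consider a dot-product kernel $K(x,x')=\sum_{j\ge0}h_j\langle x,x'\rangle^j$ on $\mathbb S^{d-1}$, with $h_j\ge0$ and $\sum_jh_j=1$. After normalization, this includes the Gaussian and Laplace kernels and fully-connected ReLU NTKs.

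Let $\mu$ be any distribution on the sphere, and take $\mathcal X$ to be its support. Write $f^*=\sum_if_i\psi_i+f_\perp$, where $f_\perp$ is orthogonal to all the $\psi_i$. Define
$$\nu_r=\sup_{\|w\|=1}\int\langle w,x\rangle^{2r}d\mu(x),$$
$$\mathcal V_n=\frac1n\Big(1+\sum_i\min\{1,n^2\lambda_i^2\}\Big),\qquad \mathcal B_n=\|f_\perp\|^2+\sum_if_i^2\min\{1,(n\lambda_i)^{-2}\}.$$

**Theorem 5.** *Suppose that $h_r>0$ and $n^3\nu_r\le1$ for some $r\ge1$. With probability at least $1-\delta-16/n$, the min-norm interpolator satisfies*
$$V\le\frac{C\sigma^2}{\delta h_r^2}\,\mathcal V_n,\qquad B\le\frac C{\delta h_r^2}\,\mathcal B_n .$$
*Moreover:*

*(i) For every $\mu$, we have $\sum_{j\ge0}\mathcal V_{2^j}\le6$.*

*(ii) Suppose that $\mu$ is centered and that $\operatorname{Var}_\mu(p)\le\frac{C_P}d\int\|\nabla p\|^2d\mu$ for all polynomials $p$ on $\mathbb R^d$. Then for all integers $r\ge1$ and $L\ge0$,*
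$$\nu_r=O(d^{-r}),\qquad \mathcal V_n=O\Big(\frac{d^L}n+\frac n{d^{L+1}}\Big),$$
*with constants depending only on $C_P$, $r$ and $L$.*

These are bounds on the full risk. Part (i) limits the multiple descent curve for every input distribution: $\mathcal V_n$ exceeds $\varepsilon$ at no more than $6/\varepsilon$ dyadic sample sizes.

For part (ii), fix a non-polynomial kernel and $C_P$, and let $n\asymp d^\tau$ with $\tau\notin\mathbb N$. Any $r>3\tau$ with $h_r>0$ satisfies the hypothesis for large $d$. For fixed $\delta$ we obtain
$$V=\sigma^2\,O\big(d^{-(\tau-\lfloor\tau\rfloor)}+d^{-(\lfloor\tau\rfloor+1-\tau)}\big).$$
This is the rate that Barzilai and Shamir (2024, Theorem 3) prove for the uniform distribution. Liang et al. (2020) obtained bounds of this shape for inputs with independent coordinates.

Part (ii) requires neither rotational invariance nor independence. For example, by the Bakry–Émery criterion it covers densities proportional to $e^{d\langle x,Jx\rangle}$ with $\|J\|\le1/8$ and $d\ge8$. These can differ from the uniform density by factors exponential in $d$.

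For the bias, $\mathcal B_n\le\|f^*\|_{\mathcal H}^2/n$. Suppose that $h_0,\dots,h_{\lfloor\tau\rfloor}>0$ and that $f^*$ is a fixed polynomial of degree at most $\lfloor\tau\rfloor$ in $\sqrt d\langle w,x\rangle$, for a unit vector $w$. Then $\mathcal B_n=O(d^{\lfloor\tau\rfloor-\tau})$, and overfitting is benign.

### 5.2 Noiseless Interpolation in Fixed Dimensions

For noiseless targets in $\mathcal H$, the smallest eigenvalue plays no role, and $\mathbf K$ may even be singular.

**Theorem 6.** *Let $k\ge1$ with $\Sigma_{>k}\neq0$. With probability at least $1-e^{-k}$, there is a set with $\mu(\mathcal G^c)\le Ck/n$ on which the min-norm interpolator satisfies*
$$B_{\mathcal G}\le\frac{120}k\Big(\sum_{i>k}\lambda_i\Big)\|f^*\|_{\mathcal H}^2\qquad\text{for all }f^*\in\mathcal H\text{ simultaneously}.$$

Suppose that $\lambda_i=O(i^{-1-a})$, and fix $\eta>0$. The worst-case squared error over the unit ball of $\mathcal H$ is then $O((\eta n)^{-1-a})$ outside a set of measure $\eta$.

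The expression $\frac1k\sum_{i>k}\lambda_i$ is the sharp general bound for recovery on all of $\mathcal X$ from $O(k)$ carefully chosen points (Dolbeault et al., 2023). Krieg and Ullrich (2021) attain it with $O(k\log k)$ random points from a density adapted to the kernel. Thm. 6 uses points drawn from $\mu$ itself and has no logarithm, at the price of the exceptional set.

## 6 Implications for Neural Networks

In the kernel regime, an infinitely wide network started from the zero function follows gradient flow with its NTK (Jacot et al., 2018). At time $T$, this replaces $(\mathbf K+n\gamma I)^{-1}$ by $g_T(\mathbf K/n)/n$, where $g_T(s)=(1-e^{-Ts})/s$ and $g_T(0)=T$. With $\gamma=1/T$, the usual comparison with ridge regression (Ali et al., 2019) gives
$$0\le g_T(s)\le\frac2{s+\gamma},\qquad 0\le1-sg_T(s)\le\frac\gamma{s+\gamma}.\tag{8}$$
Lemma 3 below uses only these two properties. Hence Thms. 2 and 3 hold for gradient flow with $\gamma=1/T$, and in Thm. 2 a single set $\mathcal G$ serves all times $T\ge1/\kappa$. No knowledge of the eigenfunctions of the NTK is required.

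## A Concentration Bounds

The following martingale bound is standard.

**Lemma 1.** *Let $Y_1,\dots,Y_m\in[0,1]$ be adapted to a filtration $(\mathcal F_j)$, and let $p_j=\mathbb E[Y_j\mid\mathcal F_{j-1}]$. For $s>0$, each of the following holds with probability at least $1-e^{-s}$:*
$$\sum_jY_j\ge(1-e^{-1})\sum_jp_j-s,\qquad\qquad\sum_jY_j\le2\sum_jp_j+s .$$

*Proof.* By convexity, $e^{\xi y}\le1+(e^\xi-1)y$ for $y\in[0,1]$. Hence $\exp\big(\xi\sum_jY_j-(e^\xi-1)\sum_jp_j\big)$ has expectation at most one. Apply Markov's inequality with $\xi=-1$ and with $\xi=1$. ∎

We also use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. If $v_1,\dots,v_n\in\mathbb R^k$ are i.i.d., $\mathbb Ev_1v_1^\top=I$ and $\|v_1\|^2\le R$ almost surely, then
$$\mathbb P\Big(\lambda_{\min}\Big(\frac1n\sum_jv_jv_j^\top\Big)\le\frac12\Big)\le k\,e^{-n/(8R)}.\tag{9}$$

## B Empirical Covariance Operators - Proofs of Results in Sec. 3

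### B.1 The Potential

Write $\ell^2=\mathbb R^k\oplus\ell^2$. Call an operator $M$ *admissible* if it is bounded and self-adjoint, and $M\succeq\varepsilon I$ for some $\varepsilon>0$. In terms of its blocks, define
$$U_M=\begin{pmatrix}I_k\\-M_{22}^{-1}M_{21}\end{pmatrix},\qquad S(M)=U_M^\top MU_M=M_{11}-M_{12}M_{22}^{-1}M_{21},$$
$$Q(M)=U_MS(M)^{-1}U_M^\top,\qquad\Psi(M)=\log\det S(M).$$
Here $S(M)$ is a positive definite $k\times k$ matrix, and $Q(M)\succeq0$ has rank $k$. Block inversion and cyclicity of the trace give
$$M^{-1}=Q(M)+(0\oplus M_{22}^{-1}),\qquad\operatorname{tr}(Q(M)M)=k .$$
For $u=(v,z)\in\mathbb R^k\oplus\ell^2$, put
$$\ell(M,u)=u^\top M^{-1}u,\qquad\zeta(M,u)=z^\top M_{22}^{-1}z,$$
$$a(M,u)=\ell-\zeta=u^\top Q(M)u,\qquad b(M,u)=\frac a{1+\ell}\in[0,1).$$

**Lemma 2.** *Let $M$ and $M'$ be admissible.*

1. *$\Psi(M')-\Psi(M)\le\operatorname{tr}\big(Q(M)(M'-M)\big)$.*
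2. *$\Psi(M+uu^\top)-\Psi(M)\ge b(M,u)$.*
3. *If $F=I+\sum_{i\le j}u_iu_i^\top$ with $u_i=(v_i,z_i)$ and $\|z_i\|\le1$, then $\sum_{i\le j}b(F-u_iu_i^\top,u_i)\le2k$.*

*Proof.* (1) Completing the square shows that $S(M')\preceq U^\top M'U$ for every $U$ whose top block is $I_k$. Taking $U=U_M$ gives
$$S(M')\preceq S(M)+U_M^\top(M'-M)U_M .$$
The claim follows because $\log\det$ is monotone and concave.

(2) Write $S=S(M)$. The top-left block of $M^{-1}$ is $S^{-1}$, and the top block of $M^{-1}u$ is $g=S^{-1}U_M^\top u$. By the Sherman–Morrison formula,
$$S(M+uu^\top)^{-1}=S^{-1}-\frac{gg^\top}{1+\ell}.$$
Since $g^\top Sg=a$, taking determinants gives $\Psi(M+uu^\top)-\Psi(M)=-\log(1-b)\ge b$.

(3) Let $\ell,\zeta,b$ refer to the pair $(F-u_iu_i^\top,u_i)$. Then $\zeta\le\|z_i\|^2\le1$. Applying Sherman–Morrison to $F$ and to $F_{22}$ gives
$$a(F,u_i)=\frac\ell{1+\ell}-\frac\zeta{1+\zeta}=\frac b{1+\zeta}\ge\frac b2 .$$
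Finally, $\sum_ia(F,u_i)=\operatorname{tr}\big(Q(F)(F-I)\big)\le k$. ∎

### B.2 Proof of Thm. 1

If $n\le2$, take $\mathcal G=\emptyset$. Otherwise let $m=\lfloor n/3\rfloor\ge n/5$, and define
$$\mathcal T=\{x:\|\phi_{>k}(x)\|^2\le n\kappa\},\qquad u(x)=(v(x),z(x))=\frac{\mathbf 1_{\mathcal T}(x)\,\phi(x)}{\sqrt{n\kappa}},\qquad u_j=u(x_j).$$
Since $\|\Sigma_{>k}\|\le\kappa$, we have
$$\|z(x)\|\le1,\qquad\int zz^\top d\mu\preceq\frac1nI.\tag{10}$$
Let $s=\log(4/\delta)$. The construction below does not depend on $s$. We apply Lemma 1 four times, so the total failure probability is at most $\delta$.

**Step 1: the initial operator.** Let $F_j=I+\sum_{i\le j}u_iu_i^\top$. For $m<j\le2m$, put
$$Y_j=b(F_{j-1},u_j),\qquad p_j=\int b(F_{j-1},u(x))\,d\mu(x)=\mathbb E[Y_j\mid x_1,\dots,x_{j-1}].$$
By Lemma 1, $\sum_jp_j\le2(\sum_jY_j+s)$ with probability at least $1-e^{-s}$.

To bound $\sum_jY_j$, we reverse time. Let $\mathcal R_j$ be the $\sigma$-field of events determined by $x_1,\dots,x_{2m}$ that are invariant under permutations of $x_1,\dots,x_j$. Then $\mathcal R_j\subseteq\mathcal R_{j-1}$, and $Y_j$ is $\mathcal R_{j-1}$-measurable. By exchangeability and Lemma 2(3),
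$$\mathbb E[Y_j\mid\mathcal R_j]=\frac1j\sum_{i\le j}b(F_j-u_iu_i^\top,u_i)\le\frac{2k}m .$$
Lemma 1 applied to $Y_{2m},\dots,Y_{m+1}$ gives $\sum_jY_j\le4k+s$ with probability at least $1-e^{-s}$. On both events, $\sum_jp_j\le8k+4s$.

Let $j_*$ be the first index minimizing $p_j$, and set
$$M_0=F_{j_*-1},\qquad a_0(x)=a(M_0,u(x)),\qquad\mathcal A=\{a_0\le1\},\qquad P=m\int\min\{1,a_0\}\,d\mu .$$
Since $\zeta(M_0,u)\le1$, we have $b(M_0,u)\ge a_0/(2+a_0)\ge\min\{1,a_0\}/3$. On the two events above, it follows that
$$P\le3mp_{j_*}\le24k+12s,\qquad\mu(\mathcal A^c)\le P/m.\tag{11}$$

**Step 2: the process.** Condition on $x_1,\dots,x_{2m}$. Put $\tilde u=\mathbf 1_{\mathcal A}u$ and $w_j=\tilde u(x_{2m+j})$. For $j=1,\dots,m$, define
$$\Delta_j=\frac14\int\frac{\tilde u\tilde u^\top}{1+\ell(M_{j-1},\tilde u)}\,d\mu,\qquad M_j'=M_{j-1}-\Delta_j,\qquad M_j=M_j'+w_jw_j^\top .$$
By Cauchy–Schwarz, $\tilde u\tilde u^\top\preceq\ell(M_{j-1},\tilde u)M_{j-1}$. Hence $\frac34M_{j-1}\preceq M_j'\preceq M_{j-1}$. By induction, all these operators are admissible, and
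$$1+\ell(M_{j-1},\tilde u)\le1+\ell(M_j',\tilde u)\le\tfrac43\big(1+\ell(M_{j-1},\tilde u)\big).\tag{12}$$
By (10), each $\Delta_j$ satisfies $(\Delta_j)_{22}\preceq I/(4n)$. Thus $(M_j')_{22}\succeq(1-\frac m{4n})I\succeq\frac12I$, and
$$\zeta(M_j',\tilde u)\le2.\tag{13}$$

**Step 3: the potential argument.** Put
$$Z_j=b(M_j',w_j),\qquad q_j=\int b(M_j',\tilde u)\,d\mu .$$
The operator $M_j'$ does not depend on $x_{2m+j}$, so $q_j$ is the conditional mean of $Z_j$ given the earlier inputs. Lemma 2(1) and (12) give
$$\Psi(M_{j-1})-\Psi(M_j')\le\operatorname{tr}\big(Q(M_j')\Delta_j\big)=\frac14\int\frac{a(M_j',\tilde u)}{1+\ell(M_{j-1},\tilde u)}\,d\mu\le\frac{q_j}3 .$$
Lemma 2(2) gives $\Psi(M_j)-\Psi(M_j')\ge Z_j$. We sum over $j$, apply Lemma 1 and use $1-e^{-1}-\frac13\ge\frac14$. With probability at least $1-e^{-s}$,
$$\Psi(M_m)-\Psi(M_0)\ge\sum_jZ_j-\frac13\sum_jq_j\ge\frac14\sum_jq_j-s .$$

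In the other direction, Lemma 2(1) and $\Delta_j\succeq0$ give
$$\Psi(M_m)-\Psi(M_0)\le\operatorname{tr}\big(Q(M_0)(M_m-M_0)\big)\le\sum_ja(M_0,w_j).$$
By the definition of $\mathcal A$, these summands are conditionally i.i.d. in $[0,1]$, and their means sum to at most $P$. By Lemma 1, their sum is at most $2P+s$ with probability at least $1-e^{-s}$. Comparing the two bounds yields
$$\sum_jq_j\le8P+8s.\tag{14}$$

**Step 4: the set $\mathcal G$.** Define
$$\mathcal G=\Big\{x\in\mathcal T\cap\mathcal A:\ \sum_{j=1}^mb(M_j',u(x))\le\frac m2\Big\}.$$
Markov's inequality, (11) and (14) give
$$\mu(\mathcal G^c)\le\mu(\mathcal T^c)+\frac Pm+\frac2m\sum_jq_j\le\pi_k(n\kappa)+\frac{408k+220s}m .$$
This proves (3). Integrating the tail gives the bound in expectation.

It remains to prove (2), which uses none of the four events. For $x\in\mathcal G$, write $u=u(x)=\tilde u(x)$. By (12) and (13),
$$\frac1{1+\ell(M_{j-1},u)}\ge\frac1{1+\ell(M_j',u)}=\frac{1-b(M_j',u)}{1+\zeta(M_j',u)}\ge\frac{1-b(M_j',u)}3 .$$
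The sum of these weights over $j$ is at least $m/6$. Since $M_m=M_0+\sum_jw_jw_j^\top-\sum_j\Delta_j$ is positive, we conclude that
$$\frac m{24}\cdot\frac{\Sigma_{\mathcal G}}{n\kappa}\preceq\sum_j\Delta_j\preceq M_0+\sum_jw_jw_j^\top\preceq I+\sum_{i=1}^nu_iu_i^\top\preceq I+\frac{\hat\Sigma}\kappa .$$
As $24n/m\le120$, this gives (2). ∎

## C Bounds for the Risk - Proofs of Results in Sec. 4

### C.1 Proof of Thm. 2

The theorem follows from Thm. 1 and the next lemma with $D=120$. Splitting the variance at $k$ follows Tsigler and Bartlett (2023).

**Lemma 3.** *Suppose that $\Sigma_{\mathcal G}\preceq D(\hat\Sigma+\kappa I)$, where $D\ge1$, $\kappa>0$ and $\kappa\ge\max\{\gamma,\|\Sigma_{>k}\|\}$. If $t>0$, then (4) and (5) hold with $C$ replaced by $CD^2$. The same is true for gradient flow with $\gamma=1/T$.*

*Proof.* Let $A=\mathbf K+n\gamma I\succeq ntI$ and $\Gamma=\hat\Sigma+\kappa I$. Write the estimator as $Wy$, where $W=\Phi^\top G$. For ridge regression $G=A^{-1}$. For gradient flow, (8) shows that $G$ is a function of $\mathbf K$ with $0\preceq G\preceq2A^{-1}$. In both cases,
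$$W^\top\Gamma W=G\Big(\frac{\mathbf K^2}n+\kappa\mathbf K\Big)G\preceq4\Big(\frac1nI+\kappa A^{-1}\Big)\preceq\frac{4\rho}nI.\tag{15}$$

*Variance.* Let $\Pi$ be the projection onto the first $k$ coordinates. For every $\theta\in\ell^2$,
$$\|\Pi\theta\|^2_{\Sigma_{\mathcal G}}\le2\|\theta\|^2_{\Sigma_{\mathcal G}}+2\|(I-\Pi)\theta\|^2_\Sigma\le4D\|\theta\|_\Gamma^2.\tag{16}$$
The matrix $W^\top\Pi\Sigma_{\mathcal G}\Pi W$ has rank at most $k$. By (15) and (16), its norm is at most $16D\rho/n$. Using also $\|G\|\le2/(nt)$, we get
$$\frac{V_{\mathcal G}}{\sigma^2}\le2\operatorname{tr}\big(W^\top\Pi\Sigma_{\mathcal G}\Pi W\big)+2\operatorname{tr}\big(G\Phi_{>k}\Sigma_{>k}\Phi_{>k}^\top G\big)\le\frac{32D\rho k}n+\frac{8\hat T_k}{nt^2}.$$

*Bias.* Put $e=f^*-f_\theta$ and $\xi=\theta-W\Phi\theta$. Then
$$f^*-f_{Wf^*(X)}=e-f_{We(X)}+f_\xi .$$
By (15), $\|We(X)\|^2_{\Sigma_{\mathcal G}}\le4D\rho\|e\|_n^2$.

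Next, $\xi=\varrho(\hat\Sigma)\theta$, where $\varrho(0)=1$ and $0\le\varrho(s)\le\gamma/(s+\gamma)$ for $s>0$. Since $\gamma\le\kappa$, we have $\varrho(s)\le\kappa/(s+\kappa)$ for all $s\ge0$. Therefore
$$\|\xi\|^2_{\Sigma_{\mathcal G}}\le D\|\xi\|_\Gamma^2\le D\kappa^2\|\theta\|^2_{\Gamma^{-1}}\le2D^2\kappa^2\|\theta\|^2_{(\Sigma_{\mathcal G}+\kappa I)^{-1}} .$$
The last step uses $\Sigma_{\mathcal G}+\kappa I\preceq2D\Gamma$. Combining the three terms proves (5). ∎

### C.2 Proof of Thm. 3

**(i)** Apply (9) to the vectors $\psi_{\le k}(x_j)$ with $R=\beta_kk$. Except with probability $ke^{-n/(8\beta_kk)}\le e^{-n/(16\beta_kk)}$, we have $\|f_{\Pi\theta}\|^2\le2\|f_{\Pi\theta}\|_n^2$ for all $\theta$. On this event,
$$\|f_\theta\|^2\le2\|f_{\Pi\theta}\|_n^2+\|\Sigma_{>k}\|\|\theta\|^2\le4\|f_\theta\|_n^2+\big(4\|\mathbf K_{>k}/n\|+\|\Sigma_{>k}\|\big)\|\theta\|^2 .$$
So Lemma 3 applies with $\mathcal G=\mathcal X$ and $D=4$.

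The summands of $\hat T_k$ lie in $[0,\beta_k\operatorname{tr}\Sigma_{>k}^2]$. By the multiplicative Chernoff bound, $\hat T_k\le2\operatorname{tr}\Sigma_{>k}^2$ except with probability $e^{-n/(3\beta_k)}$. Take $\theta=\theta^*_{\le k}$. By Markov's inequality, $\|f^*-f_\theta\|_n^2\le\|\theta^*_{>k}\|^2_{\Sigma_{>k}}/\delta$ except with probability $\delta$.

Let $t_k=\lambda_{\min}(\mathbf K_{>k}/n)+\gamma\le t$. If $t_k=0$, then $\rho_{k,n}=\infty$ and (7) is vacuous. Otherwise $\kappa=\rho_{k,n}t_k$, and so $\rho\le2\rho_{k,n}$.

Each diagonal entry of $\mathbf K_{>k}$ lies between its extreme eigenvalues. Hence $t_k\le\bar\gamma$ and $\kappa\ge\alpha_k\operatorname{tr}\Sigma_{>k}/n$. The first inequality gives $\kappa\le\rho_{k,n}\bar\gamma$. The second, together with $\kappa\ge\|\Sigma_{>k}\|$, gives
$$\frac{\operatorname{tr}\Sigma_{>k}^2}{nt^2}\le\rho_{k,n}^2\frac{\operatorname{tr}\Sigma_{>k}^2}{n\kappa^2}\le\rho_{k,n}^2\,\omega_k .$$
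Substituting into (4) and (5) proves (7).

**(ii)** The choice of $\kappa$ ensures that $\pi_k(n\kappa)\le q/4$. For suitable $C$ and $c$, Thm. 1 then gives $\mu(\mathcal G^c)\le q/2$ with probability at least $1-4e^{-cqn}$.

On this event, every $h\in\operatorname{span}(\psi_1,\dots,\psi_k)$ satisfies $\int_{\mathcal G}h^2d\mu\ge q^3\|h\|^2/2$. By (16) with $D=120$,
$$\|f_\theta\|^2\le\frac2{q^3}\|\Pi\theta\|^2_{\Sigma_{\mathcal G}}+\kappa\|\theta\|^2\le\frac{961}{q^3}\|\theta\|_\Gamma^2 .$$
Apply Lemma 3 on $\mathcal X$ with $D=961/q^3$. ∎

### C.3 Proof of Thm. 4

**(i)** Let $\mathcal X$ consist of atoms $c_1,\dots,c_k$ of mass $(1-\eta)/k$ each, and atoms $r_1,\dots,r_k$ of mass $\eta/k$ each. Set $\phi(c_i)=e_i$ and $\phi(r_i)=\Lambda e_i$, where $e_i$ is the $i$-th coordinate vector.

Call $i$ *exposed* if $c_i$ is sampled $N_i\ge1$ times and $r_i$ is not sampled. For such $i$, the coefficient $\hat\theta_i$ is the sum of the labels at $c_i$ divided by $N_i+n$. The variance of the prediction at $r_i$ is therefore
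$$\frac{\Lambda^2\sigma^2N_i}{(N_i+n)^2}\ge\frac{\Lambda^2\sigma^2}{4n^2}.$$

Take $\eta=k/(8n)$. An index fails to be exposed with probability at most $\frac18+e^{-n(1-\eta)/k}\le\frac14$. By Markov's inequality, at least $k/2$ indices are exposed with probability at least $1/2$. Any set with $\mu(\mathcal G^c)<k/(16n)$ then contains $r_i$ for some exposed $i$. Thus $V_{\mathcal G}\ge\Lambda^2\sigma^2/(32n^3)$, and we choose $\Lambda$ large.

For the second claim, take $k=1$ and $\eta=\log(1/\delta)/(2n)\le1/2$. The index is exposed with probability $(1-\eta)^n\ge e^{-2\eta n}=\delta$. Every set with $\mu(\mathcal G^c)<\eta$ contains $r_1$, and we again choose $\Lambda$ large.

On this last event, the target $f_\theta$ with $\theta=1$ has noiseless estimate $\hat\theta=1/2$. So $B_{\mathcal G}\ge1/8$ whenever $c_1\in\mathcal G$, while $\kappa^2\|\theta\|^2_{(\Sigma+\kappa I)^{-1}}\le1/(\eta\Lambda^2)$. This shows that (5) fails with $\Sigma$ in place of $\Sigma_{\mathcal G}$.

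**(ii)** Let $N\ge10n^2R^2$ be a multiple of $R$, and let $x=(i,\varsigma,l)$ be uniform on $[k]\times\{\pm1\}\times[N]$. Call $l$ *light* if $l\le N/R$. Set $D_l=1/R$ for light $l$, and $D_l=1$ otherwise. Define
$$\phi(x)=\big(e_i,\ \varsigma\sqrt{D_l}\,e_l\big)\in\mathbb R^k\oplus\mathbb R^N,\qquad f^*(x)=\mathbf 1\{l\text{ is light}\}.$$
The coordinates of $\phi$ are orthogonal in $L^2_\mu$, and the tail eigenvalues are $D_l/N$. At least half of the $D_l$ equal one, so $\beta_k\le2$. Also $\pi_k(1)=0$ and $\|f^*\|^2=1/R$.

With probability at least $3/4$, the sampled values $l_1,\dots,l_n$ are distinct. Then $\mathbf K_{>k}=\operatorname{diag}(D_{l_j})$, so $t\ge1/(nR)$. This gives $\rho\le1+R$ and $\operatorname{tr}\Sigma_{>k}^2/(nt^2)\le nR^2/N\le1/n$.

Eliminating the tail coefficients from the min-norm problem leaves the objective $\sum_{i\le k}\theta_i^2+\sum_j(y_j-\theta_{i_j})^2/D_{l_j}$. At a test point in block $i$ whose $l$ was not sampled, the prediction is therefore
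$$\hat\theta_i=\frac{\sum_{j:i_j=i}y_j/D_{l_j}}{1+\sum_{j:i_j=i}1/D_{l_j}}.$$

Put $\bar n=n/k$. Call block $i$ *typical* if it has at most $2\bar n$ samples, of which between $\bar n/(2R)$ and $2\bar n/R$ are light. By Chebyshev's inequality, a block is atypical with probability at most $5R/\bar n\le1/8$. So at least half of the blocks are typical with probability at least $3/4$.

In a typical block the denominator is at most $5\bar n$. Hence
$$\operatorname{Var}_\epsilon(\hat\theta_i)\ge\frac{\sigma^2R^2\cdot\bar n/(2R)}{25\bar n^2}=\frac{\sigma^2Rk}{50n},\qquad\mathbb E_\epsilon\hat\theta_i\ge\frac{\bar n/2}{5\bar n}=\frac1{10}.$$
Consider the test points in typical blocks whose $l$ is neither light nor sampled. They have $f^*=0$ and total measure at least $\frac12(\frac12-\frac nN)\ge\frac15$. A set with $\mu(\mathcal G^c)\le1/10$ contains measure at least $1/10$ of them. Both lower bounds follow. ∎

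## D Applications - Proofs of Results in Sec. 5

### D.1 High Dimensional Case (Thm. 5)

Note that $K(x,x)=1$ and $\sum_i\lambda_i=1$. Put $c_0=h_r/2$.

**The smallest eigenvalue.** Write $(\langle x_i,x_j\rangle^r)_{i,j}=I+E$, so that $\mathbf K\succeq h_r(I+E)$. Let $\mathcal E$ be the event $\|E\|_F\le1/4$. Since $\mathbb E\|E\|_F^2\le n^2\nu_r$, we have $\mathbb P(\mathcal E^c)\le16/n$.

On $\mathcal E$ we have $\mathbf K\succeq c_0I$. The interpolation weights $w(x)=\mathbf K^{-1}\Phi\phi(x)$ then satisfy
$$\|w(x)\|^2\le\|\mathbf K^{-1}\|\,\|\phi(x)\|^2\le1/c_0.\tag{17}$$

**Variance.** Apply Thm. 2 with $\kappa=1/n$ and $k=\max\{1,\#\{i:\lambda_i>1/n\}\}$. Then $\pi_k(n\kappa)=0$, so $\mathbb E\mu(\mathcal G^c)\le Ck/n$. On $\mathcal E$ we have $t\ge c_0/n$ and $\rho\le2/c_0$, and (17) gives $V_{\mathcal G^c}\le\sigma^2\mu(\mathcal G^c)/c_0$. Therefore
$$\mathbb E[\mathbf 1_{\mathcal E}V]\le\frac{C\sigma^2}{c_0^2}\Big(\frac kn+n\operatorname{tr}\Sigma_{>k}^2\Big)\le\frac{C\sigma^2}{c_0^2}\mathcal V_n .$$

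**Bias.** Here we use the classical leave-one-out formula for interpolation (Dubrule, 1983). Treat the test point $x$ as sample number $N=n+1$, and use the subscript $+$ for the enlarged sample. Let $\operatorname{Err}(f)=f(x)-w(x)^\top f(X)$, and let $\mathcal E_+$ be the event $\mathbf K_+\succeq c_0I$. On $\mathcal E_+$, block inversion gives
$$\operatorname{Err}(f)=\frac{(\mathbf K_+^{-1}f_+)_N}{(\mathbf K_+^{-1})_{NN}},\qquad(\mathbf K_+^{-1})_{NN}\ge\frac1{K(x,x)}=1 .$$
The event $\mathcal E_+$ is permutation invariant, so
$$\mathbb E[\mathbf 1_{\mathcal E_+}\operatorname{Err}(f)^2]\le\frac1N\,\mathbb E\big[\mathbf 1_{\mathcal E_+}\|\mathbf K_+^{-1}f_+\|^2\big].\tag{18}$$
If $\mathcal E$ holds and $\sum_{j\le n}\langle x_j,x\rangle^{2r}\le1/16$, then $\mathcal E_+$ holds. Thus, for every training sample in $\mathcal E$,
$$\mathbb P(\mathcal E_+^c\mid x_1,\dots,x_n)\le16n\nu_r\le16/n^2.\tag{19}$$

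Let $g=\sum_{\lambda_i>1/n}(f_i/\lambda_i)\psi_i$, $\theta=\int g\phi\,d\mu$ and $e=f^*-f_\theta$. Then $f_\theta=\sum_{\lambda_i>1/n}f_i\psi_i$, and
$$\mathcal B_n=\|e\|^2+\|g\|^2/n^2,\qquad\|\theta\|\le\|g\|.$$

For $e$, the right side of (18) is at most $\|e\|^2/c_0^2$. On $\mathcal E\setminus\mathcal E_+$, (17) gives $\operatorname{Err}(e)^2\le2e(x)^2+2n\|e\|_n^2/c_0$. By (19), this event contributes at most $(2+32/c_0)\|e\|^2$.

For $f_\theta$, let $\xi=\theta-\Phi_+^\top g_+/N$. This is the error of an empirical mean, so $\mathbb E\|\xi\|^2\le\|g\|^2/N$. We have
$$\mathbf K_+^{-1}\Phi_+\theta=g_+/N+\mathbf K_+^{-1}\Phi_+\xi .$$
Hence the right side of (18) is at most $(2+2/c_0)\|g\|^2/N^2$. Also $\operatorname{Err}(f_\theta)^2\le\|\theta\|^2$, because interpolation projects $\theta$ orthogonally. By (19), the event $\mathcal E\setminus\mathcal E_+$ contributes at most $16\|g\|^2/n^2$.

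Altogether, $\mathbb E[\mathbf 1_{\mathcal E}B]\le Cc_0^{-2}\mathcal B_n$. Markov's inequality now gives both risk bounds.

**Part (i).** For every $\lambda>0$, splitting the sum at $2^j=1/\lambda$ gives $\sum_{j\ge0}\min\{2^{-j},2^j\lambda^2\}\le4\lambda$. Hence $\sum_j\mathcal V_{2^j}\le2+4\sum_i\lambda_i=6$.

**Part (ii).** Since $\mu$ is centered, $\nu_1\le C_P/d$. For $j\ge2$, apply the Poincaré inequality to $\langle w,x\rangle^j$, and bound its mean by Hölder's inequality. This gives
$$\nu_j\le\nu_{j-1}^{j/(j-1)}+\frac{C_Pj^2}d\,\nu_{j-1}.$$
By induction, $\nu_j=O(d^{-j})$.

Let $p(x)=\langle T,x^{\otimes j}\rangle$, where $T$ is a symmetric tensor of unit Frobenius norm. On the sphere, $\|\nabla^{L+1}p\|_F\le j^{L+1}$. Choosing coefficients from the top degree downward, we find a polynomial $p_0$ of degree at most $L$ such that all derivatives of $p-p_0$ of order at most $L$ have mean zero. Applying the Poincaré inequality $L+1$ times gives
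$$\|p-p_0\|^2\le(C_Pj^2/d)^{L+1}.$$

Now let $g$ have unit $L^2_\mu$ norm and be orthogonal to all polynomials of degree at most $L$. Then
$$\iint g(x)g(x')\langle x,x'\rangle^j\,d\mu\,d\mu=\sup_T\Big(\int g\,(p-p_0)\,d\mu\Big)^2\le(C_Pj^2/d)^{L+1}.$$
We use this for $j<2L+2$. The remaining terms of $K$ sum to at most $\langle x,x'\rangle^{2L+2}$ in absolute value. Their integral operator thus has Hilbert–Schmidt norm at most $\nu_{2L+2}^{1/2}=O(d^{-L-1})$.

By the Courant–Fischer theorem, $\lambda_{k+1}=O(d^{-L-1})$ for $k=\binom{d+L}L$. Finally,
$$\mathcal V_n\le\frac{1+k}n+n\sum_{i>k}\lambda_i^2\le\frac{1+k}n+n\lambda_{k+1}.\qquad∎$$

### D.2 Noiseless Case (Thm. 6)

Apply Thm. 1 with index $2k$, level $\kappa=\operatorname{tr}\Sigma_{>k}/k$ and $\delta=e^{-k}$. The eigenvalues are non-increasing, so $\kappa\ge\|\Sigma_{>2k}\|$. Markov's inequality gives $\pi_{2k}(n\kappa)\le k/n$. Hence $\mu(\mathcal G^c)\le Ck/n$ with probability at least $1-e^{-k}$.

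Let $f^*=f_\theta$ with $\|\theta\|=\|f^*\|_{\mathcal H}$. The min-norm interpolator $\hat\theta$ is the orthogonal projection of $\theta$ onto the span of the $\phi(x_j)$. So $\xi=\theta-\hat\theta$ satisfies $\hat\Sigma\xi=0$ and $\|\xi\|\le\|\theta\|$. By (2),
$$B_{\mathcal G}=\|\xi\|^2_{\Sigma_{\mathcal G}}\le120\,\kappa\,\|f^*\|_{\mathcal H}^2.\qquad∎$$
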